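# Lower Bounds on the Global Risk and the Price of Individual Ethics in Phase I Cancer Trial Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bartroff and Lai (2011) asked for a lower bound on the discounted global risk of a Bayesian Phase I design, and conjectured that a suitably weighted two-step design approximates the optimum. We study both questions on a continuous dose interval, for dose-toxicity curves that stay away from 0 and 1 and have slopes between two positive constants. We give lower bounds that depend only on the prior distribution of the maximum tolerated dose (MTD). Under squared error loss, the continual reassessment method attains its bound within a constant factor, uniformly over all priors and all discount factors $\delta\ge 1/2$. Escalation with overdose control does the same under its own loss when the MTD is a priori independent of the remaining parameters and the curve is Lipschitz in the MTD. Over all priors in the two-parameter logistic model with bounded slopes, however, its worst-case ratio to the optimal risk has exact order $\sqrt N/\log N$, where $N=1/(1-\delta)$. No choice of weight in the two-step design reduces this order, so the conjecture fails for general priors.

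## 1. Introduction

Each dose in a Phase I cancer trial both treats a patient and supplies data on the *maximum tolerated dose* (MTD), the dose at which a *dose limiting toxicity* (DLT) has a prescribed probability $p$. The continual reassessment method (CRM) of O'Quigley, Pepe and Fisher (1990) and escalation with overdose control (EWOC) of Babb, Rogatko and Zacks (1998) consider only the first purpose. They are *myopic*, in that they minimize the posterior expected loss of the current patient. A design following "collective" rather than "individual" ethics would minimize a global risk summed over all patients. Bartroff and Lai (2010) approximated such a design numerically.

Bartroff and Lai (2011) introduced a global risk with discount factor $\delta$. They proposed a two-step design, which adds $\lambda$ times the next patient's expected loss to the current patient's. They conjectured that for a suitable $\lambda=\lambda(\delta)$ its risk approximates the optimal risk, and they left open the problem of finding a lower bound to serve as a benchmark. The conjecture does not specify a class of priors or a mode of approximation. We take it in the weak sense that the ratio of the two risks stays bounded.

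Earlier theory for this dilemma is mostly asymptotic. Lai and Robbins (1979) showed that adaptive stochastic approximation has cumulative squared error of order $\log n$ for a fixed regression function. Frazier, Henderson and Waeber (2019) obtained a rate close to $n^{-1/2}$ for a version of probabilistic bisection. For finite dose sets, Azriel, Mandel and Rinott (2011) showed that always treating at the estimated MTD is incompatible with strong consistency over all increasing curves. Closest to our methods is the work of Russo and Van Roy (2022), who bound discounted Bayesian regret from above by a rate-distortion function. These results do not bound the ratio of a design's risk to the Bayes-optimal risk uniformly over priors.

Section 2 states our assumptions, of which the main one is that the slopes of the curves lie between two positive constants. Section 3 gives the lower bounds. They determine the optimal risk up to a constant factor for all priors under squared error loss, and for product priors under losses like that of EWOC. In both cases the myopic design attains them, and so does the two-step design with bounded $\lambda$. Section 4 shows that for the EWOC loss and unrestricted priors the conjecture is false, and finds the exact order of the worst-case ratio. Proofs are in the Appendix.

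Several ideas in the proofs are borrowed. That an observation near the target carries information bounded by its error underlies the lower bounds of Raginsky and Rakhlin (2011). Charging losses to the information gained about a compressed parameter is the method of Russo and Van Roy (2016, 2022). Mutual information is summed over scales, for a different purpose, by Asadi, Abbe and Verdú (2018). The two-step design is a knowledge-gradient rule, and such rules are known to stall when a single observation has little value (Frazier and Powell, 2010). What is new, to our knowledge, is the matching of upper and lower bounds prior by prior, and the sharp worst-case order.

## 2. Global Risk, Loss Functions and Lookahead Designs

Rescale the dose space to $[0,1]$. Let $F_\theta(x)$ be the probability of DLT at dose $x$, with $\theta$ in a standard Borel space. We assume throughout that the MTD $\eta=F_\theta^{-1}(p)$ lies in $[0,1]$, and that there are positive constants $a,b,B$ such that
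$$
a\le F_\theta\le 1-a,\qquad b(x'-x)\le F_\theta(x')-F_\theta(x)\le B(x'-x)\quad (0\le x<x'\le 1) \tag{1}
$$
for all $\theta$. Put $\kappa=B/b$. The leading case is the logistic model
$$
\operatorname{logit}F_\theta(x)=\operatorname{logit}p+\beta(x-\eta),\qquad \theta=(\eta,\beta)\in[0,1]\times[\beta_-,\beta_+], \tag{2}
$$
with $0<\beta_-<\beta_+<\infty$. No parametric form is needed until Section 4.

Patient $n$ receives dose $x_n$ and has response $y_n\sim\mathrm{Bern}(F_\theta(x_n))$. Let $\mathcal F_n$ be generated by $y_1,\dots,y_n$ and a randomizing variable independent of $\theta$. A design $d$ chooses each $x_n$ to be $\mathcal F_{n-1}$-measurable. Write $\Pi_0$ for the prior of $\theta$ and $\Pi_n$ for the posterior, and $\pi$ and $\pi_n$ for the corresponding distributions of $\eta$. For $1/2\le\delta<1$, set $w_n=\delta^{n-1}$ and $N=1/(1-\delta)$. The global risk and its infimum are
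$$
R(d)=\sum_{n\ge1}w_nE\,h(\theta,x_n),\qquad V=\inf_dR(d), \tag{3}
$$
where $\theta\sim\Pi_0$.

We consider two kinds of loss. The first is squared error, $h(\theta,x)=(x-\eta)^2$, whose myopic design is CRM in its posterior mean form. The second is a loss of *absolute type*. This means that $h(\theta,\cdot)$ is absolutely continuous, $h(\theta,\eta)=0$, and for constants $0<c_0\le c_1$,
$$
c_0\le\operatorname{sgn}(x-\eta)\,\partial h(\theta,x)/\partial x\le c_1\quad\text{for almost every }x. \tag{4}
$$

*Example 1: Overdose control.* The EWOC loss $\omega(\eta-x)^++(1-\omega)(x-\eta)^+$, with $0<\omega\le1/2$, satisfies (4) with $c_0=\omega$ and $c_1=1-\omega$. The loss $\gamma(p-F_\theta(x))^++(1-\gamma)(F_\theta(x)-p)^+$, with $0<\gamma\le 1/2$, defines the inverted overdose control (IVOC) design of Bartroff and Lai (2011). It satisfies (4) with $c_0=\gamma b$ and $c_1=(1-\gamma)B$.

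Call $\Pi_0$ a *product prior* if $\theta=(\eta,\xi)$ with $\eta$ and $\xi$ independent, and
$$
|F_{(\eta,\xi)}(x)-F_{(\eta',\xi)}(x)|\le B'|\eta-\eta'| \tag{5}
$$
for a constant $B'$. The two marginal distributions are arbitrary.

*Example 2: Product priors in the logistic model.* In (2), any prior under which $\eta$ and $\beta$ are independent is a product prior. Babb et al. (1998) instead take $\eta$ independent of $\rho=F_\theta(0)$. This also gives a product prior, provided that $\eta$ is bounded away from 0 and $\rho$ lies in a compact subset of $(0,p)$.

A *lookahead design of depth $k$* uses, at each stage, the first dose of an adaptive plan $z_1,\dots,z_k$ for the next $k$ patients that minimizes
$$
E_\Pi\Big[h(\theta,z_1)+\sum_{j=2}^k\lambda_jh(\theta,z_j)\Big], \tag{6}
$$
where $\Pi$ is the current posterior. A plan is a point of $[0,1]^{2^k-1}$, so a minimizer exists by continuity. Ties may be broken arbitrarily. The finite weights $\lambda_j\ge0$ may depend on $\delta$, the prior and the past data. The design has *total weight at most $\Lambda$* if $1+\lambda_2+\dots+\lambda_k\le\Lambda$ at every stage.

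Depth 1 is the myopic design. Depth 2 with constant $\lambda_2=\lambda$ is the two-step design. The choice $\lambda_j=w_j$ gives the *rolling-horizon* design, which solves the $k$-patient dynamic program at every stage.

Let $f_\Pi(x)=E_\Pi h(\theta,x)$ and $L(\Pi)=\min_xf_\Pi(x)$. We measure the departure of a design from individual ethics by its *sacrifice*
$$
S(d)=\sum_{n\ge1}w_nE\,e_n,\qquad e_n=f_{\Pi_{n-1}}(x_n)-L(\Pi_{n-1}).
$$

**Lemma 1.** *The myopic design has $S(d)=0$, and the two-step design has $S(d)\le\lambda V$. The rolling-horizon design of any depth $k$ has $S(d)\le V$, and if $k\le N$ it also has $R(d)\le(1+3N/k)V$.*

Below, $c$ and $C$ denote positive constants that may change from line to line. They depend only on $p,a,b,B,c_0,c_1$ and, where relevant, $B'$ and $\beta_\pm$. They do not otherwise depend on the prior, and never on $\delta$ or the design.

## 3. Benchmarks for the Global Risk and Their Attainment

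### 3.1 Two Functionals of the Prior Distribution of the MTD

Let $I$ denote mutual information in nats, and define
$$
\Phi(\pi)=\inf\big\{I(\eta;Z)+N\,E(\eta-Z)^2\big\}, \tag{7}
$$
the infimum being over joint distributions with $\eta\sim\pi$. Projecting $Z$ onto $[0,1]$ increases neither term. This is the Lagrangian form of the rate-distortion function. It has the standard representation
$$
\Phi(\pi)=\inf_Q\int-\log\Big\{\int e^{-N(\eta-z)^2}dQ(z)\Big\}\,d\pi(\eta), \tag{8}
$$
over distributions $Q$ on $[0,1]$, and can be computed by the algorithm of Blahut (1972).

Losses of absolute type need a multiscale version. For an interval $J=[v,v+s)$, let $\pi_J=\pi(\cdot\mid J)$. Put the measure $d\nu(J)=s^{-3}\,dv\,ds$ on intervals, with $v\in\mathbb R$ and $s>0$, and define
$$
\Psi(\pi)=\int\pi(J)\,\Phi(\pi_J)\,d\nu(J). \tag{9}
$$
The integrand is taken to be 0 when $\pi(J)=0$. It is measurable because (8) shows that $\Phi$ is upper semicontinuous.

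In (7), take $Z$ to be either a constant or $\eta$ plus independent normal noise of variance $1/N$. This gives
$$
\Phi(\pi_J)\le\varphi(s\sqrt N),\qquad\varphi(t)=\min\{t^2,\;1+\tfrac12\log(1+t^2)\}. \tag{10}
$$
Since $\int\pi(J)\,dv=s$, it follows that for every $\pi$,
$$
\Psi(\pi)\le\int_0^\infty s^{-2}\varphi(s\sqrt N)\,ds=C\sqrt N. \tag{11}
$$

### 3.2 Lower Bounds and Designs That Attain Them

**Theorem 1.** *Assume (1).*

*(i) For squared error loss and every prior,*
$$V\ge\frac{\Phi(\pi)}{1+B^2/\{p(1-p)\}}.$$

*(ii) For a loss of absolute type and every product prior,*
$$V\ge\frac{c_0\Psi(\pi)}{2+2B'^2/\{a(1-a)\}}.$$

*(iii) For a loss of absolute type and every prior, $V\ge c\,\Psi(\pi)(\log N)/\sqrt N$.*

The same functionals bound from above the risk of any design whose sacrifice is small. No independence is needed in this direction.

**Theorem 2.** *Assume (1), and let the prior and the design $d$ be arbitrary.*

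*(i) For squared error loss, $R(d)\le C\{\Phi(\pi)+S(d)\}$. Moreover,*
$$R(\mathrm{CRM})\le\Big[1+\kappa+\kappa\big/\sqrt{2p(1-p)}\Big]^2\,V.$$

*(ii) For a loss of absolute type, $R(d)\le C\{\Psi(\pi)+S(d)\}$.*

Thus $V$ is of the same order as $\Phi(\pi)$ in the setting of Theorem 1(i), and as $\Psi(\pi)$ in that of Theorem 1(ii). By (11), EWOC and IVOC have risk at most $C\sqrt N$ under every prior. Combining the theorems with Lemma 1 gives the following.

**Corollary 1.** *Assume (1). Let $d$ be the two-step design with weight $\lambda$, or let $d$ be a myopic or rolling-horizon design and put $\lambda=0$. Then $R(d)\le C(1+\lambda)V$ for squared error loss and every prior, and also for a loss of absolute type and every product prior. For a loss of absolute type and every prior,*
$$R(d)\le C\big(\sqrt N/\log N+\lambda\big)V.$$

*Remark:* Exact independence is not essential. Suppose that $\Pi_0$ has a density between $1/K$ and $K$ with respect to a product prior. Passing from that prior to $\Pi_0$ decreases $V$ by at most a factor $K$ and, by (8), increases $\Psi$ by at most a factor $K$. Theorem 1(ii) therefore holds with the bound divided by $K^2$.

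## 4. The Worst-Case Price of Individual Ethics

### 4.1 Priors Under Which Looking Ahead Does Not Help

Consider two logistic curves whose MTDs differ by about $N^{-1/2}$ and whose slopes differ by a constant. Near the MTDs, about $N$ patients are needed to tell the curves apart, at a total loss of order $\sqrt N$. At the lowest dose, order $\log N$ patients suffice. If the prior favors one curve, however, a few observations cannot change the myopic dose, and a lookahead design sees no reason to move. The next theorem makes this precise.

**Theorem 3.** *Consider the logistic model (2) with a loss of absolute type.*

*(i) For every $N\ge 2$ and $k\le\sqrt N$ there is a two-point prior under which*
$$V\le Ck^2\log N\quad\text{and}\quad R(d)\ge c\sqrt N$$
*for every lookahead design $d$ of depth $k$. Given also $\Lambda<\infty$, there is a prior with an infinitely differentiable density under which the same bounds hold for all such designs of total weight at most $\Lambda$.*

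*(ii) For every $N\ge2$ and $1\le\Lambda\le N$, put $M=\min(\sqrt N,N/\Lambda)$. There is a two-point prior under which $V\le C\log(2M)$ and $R(d)\ge cM$ for every lookahead design $d$, of any depth, with total weight at most $\Lambda$.*

*(iii) For every $k$ there are a discrete prior not depending on $\delta$ and a constant $c(k)>0$ such that*
$$V\le C(\log N)^5\quad\text{and}\quad R(d)\ge c(k)\sqrt N/(\log N)^2$$
*for all $N\ge 2$ and every lookahead design $d$ of depth $k$.*

Part (iii) with $k=2$ refutes the conjecture for a single fixed prior, even if $\lambda$ may depend on the prior and the data. The smooth priors in part (i), which vary with $\delta$, show that no function $\lambda(\delta)$ gives a bounded ratio uniformly over priors with densities. In each example, the design that achieves the bound on $V$ does all its learning at dose 0, below every possible MTD.

### 4.2 The Exact Order of the Worst Case

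Regard a design as a rule that can be applied to any prior. Its *worst-case ratio* is the supremum of $R(d)/V$ over priors in model (2) with $V>0$. Corollary 1, Lemma 1 and Theorem 3(i),(ii) give the following. Here we use that the rolling-horizon design has total weight at most $k$.

**Corollary 2.** *In model (2) with a loss of absolute type, each of the following designs has worst-case ratio between $c\sqrt N/\log N$ and $C\sqrt N/\log N$:*

- *the myopic design, in particular EWOC and IVOC under their own losses;*
- *the two-step design with $\lambda\le\sqrt N/\log N$;*
- *the rolling-horizon design of depth $k\le\sqrt N$.*

*The lower bound holds for the two-step design however $\lambda$ is chosen. For $\sqrt N\le k\le N$, the worst-case ratio of the rolling-horizon design lies between $c(N/k)/\log(2N/k)$ and $CN/k$.*

In particular, a rolling-horizon design has bounded worst-case ratio only if its depth is at least a fixed fraction of $N$. Theorems 2(ii) and 3(i) also show that the factor $(\log N)/\sqrt N$ in Theorem 1(iii) cannot be improved.

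## 5. Conclusion and Discussion

Under (1), individual ethics costs at most a constant factor for squared error loss. The same holds for losses of absolute type and product priors. An unbounded cost therefore requires both a loss that charges small dosing errors linearly and a prior that is not of product form. In our examples the prior links the MTD to the slope, so that a distant dose reveals fine details of the MTD. The cost can then reach, but not exceed, order $\sqrt N/\log N$, and lookahead of fixed depth does not lower this order.

The proofs of Theorems 1 and 2 use only the following properties of the weights:
$$
w_n\le1,\qquad\sum_nw_n=N,\qquad\sum_{i>n}w_i\le Nw_n,\qquad w_n\ge1/3\ \text{ for }n\le N. \tag{12}
$$
Both theorems therefore also hold for the undiscounted cumulative loss in a trial with a fixed number $N\ge2$ of patients.

The constants depend on the slope bounds and are not close to 1. Our results are thus compatible with the gains that Bartroff and Lai (2011) found by simulation with 24 patients. Their uniform prior on $(\rho,\eta)$ allows arbitrarily flat and arbitrarily steep curves, and is covered here only after the truncation in Example 2. We have not treated that untruncated prior, finite dose sets, or the best possible constants.

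## Appendix

Write KL for Kullback–Leibler divergence. We use its convexity, the chain rule, the data processing inequality and Pinsker's inequality (Cover and Thomas, 2006), together with
$$
2(u-u')^2\le\mathrm{KL}\{\mathrm{Bern}(u)\,\|\,\mathrm{Bern}(u')\}\le\frac{(u-u')^2}{u'(1-u')}. \tag{13}
$$
Integrating first over $v$ and then over $s$ gives
$$
\int1_{\{\eta\in J\}}\min(u^2,s^2)\,d\nu(J)=2|u|,\qquad\nu\{J:\eta,\eta'\in J\}=\frac1{2|\eta-\eta'|}. \tag{14}
$$
Let $E_J$ denote expectation given $\eta\in J$. This amounts to using the same map from data to doses under the prior $\Pi_0(\cdot\mid\eta\in J)$. For losses of absolute type, put
$$q=c_0/\{2(c_0+c_1)\},\qquad\text{so that}\quad(1-q)c_0-qc_1=c_0/2.$$

*Proof of Lemma 1.* The myopic case holds by definition. Let $\Pi$ be the current posterior, $x$ the chosen dose and $\Pi'$ the next posterior. Whatever dose is used, $EL(\Pi')\le L(\Pi)$.

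For the two-step design, comparison with the myopic dose gives $f_\Pi(x)+\lambda EL(\Pi')\le(1+\lambda)L(\Pi)$. Hence $Ee_n\le\lambda\{EL(\Pi_{n-1})-EL(\Pi_n)\}$. Summing gives $S(d)\le\lambda L(\Pi_0)\le\lambda V$.

For the rolling-horizon design, let $V_k(\Pi)$ be the minimum of (6) with $\lambda_j=w_j$, and let $W_k=w_1+\dots+w_k$. Suppose that $k\ge2$, and append a myopic dose to an optimal plan for $k-1$ patients. Its expected loss is at most that of each earlier dose, so $V_k\le(W_k/W_{k-1})V_{k-1}$. Since $V_k(\Pi)=f_\Pi(x)+\delta EV_{k-1}(\Pi')$ and $\delta W_{k-1}=W_k-1$, we obtain
$$
f_\Pi(x)\le V_k(\Pi)-EV_k(\Pi')+EV_k(\Pi')/W_k. \tag{15}
$$
This also holds for $k=1$.

A constant plan shows that $V_k\le W_kL$, so the last term of (15) is at most $L(\Pi)$. With $\bar V_n=EV_k(\Pi_n)$, it follows that $0\le Ee_n\le\bar V_{n-1}-\bar V_n$. Thus $\bar V_n$ is nonincreasing and $S(d)\le\bar V_0\le V$. Summing (15) with weights $w_n$ gives $R(d)\le(1+N/W_k)\bar V_0$. Finally, $W_k\ge k/3$ when $k\le N$. ∎

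*Proof of Theorem 1.* Fix any design $d$, and put $A=\sum w_nE(x_n-\eta)^2$. Let $T$ be independent of everything else, with $P(T=n)=w_n/N$. By (12), $P(T>n)\le w_n$.

(i) Take $Z=x_T$. By (13) and (1),
$$
I(\theta;y_n\mid\mathcal F_{n-1})\le E\,\mathrm{KL}\{\mathrm{Bern}(F_\theta(x_n))\,\|\,\mathrm{Bern}(p)\}\le\frac{B^2E(x_n-\eta)^2}{p(1-p)}.
$$
The chain rule gives $I(\eta;Z)\le I(\theta;Z\mid T)\le\sum_nP(T>n)\,I(\theta;y_n\mid\mathcal F_{n-1})$. Therefore
$$
I(\eta;Z)\le\frac{B^2A}{p(1-p)},\qquad N\,E(\eta-Z)^2=A. \tag{16}
$$
For squared error loss $A=R(d)$, which proves (i).

For the remaining parts, let $x_n^J$ be the projection of $x_n$ onto the closure of $J$, and put $Q_J=\sum w_nE_J(\eta-x_n^J)^2$. When $\eta\in J$ we have $(\eta-x_n^J)^2\le\min\{(\eta-x_n)^2,s^2\}$. Hence, by (14),
$$
\int\pi(J)Q_J\,d\nu(J)\le2\sum_nw_nE|x_n-\eta|\le2R(d)/c_0. \tag{17}
$$

(ii) Work under $E_J$, where $\eta$ and $\xi$ remain independent. Take $Z=x_T^J$, so that $NE_J(\eta-Z)^2=Q_J$. By (13) and (5),
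$$
I(\eta;y_n\mid\xi,\mathcal F_{n-1})\le\frac{E_J\operatorname{Var}_J\{F_\theta(x_n)\mid\xi,\mathcal F_{n-1}\}}{a(1-a)}\le\frac{B'^2E_J\operatorname{Var}_J(\eta\mid\xi,\mathcal F_{n-1})}{a(1-a)}.
$$
The last expectation is at most $E_J(\eta-x_n^J)^2$, because $x_n^J$ is $\mathcal F_{n-1}$-measurable. Independence gives $I(\eta;Z)\le I(\eta;Z\mid\xi,T)$. Applying the chain rule as in (i),
$$
\Phi(\pi_J)\le\big[1+B'^2/\{a(1-a)\}\big]Q_J.
$$
Now (17) proves (ii).

(iii) Put $A_J=\sum w_nE_J(x_n-\eta)^2$. Then $\int\pi(J)A_J\,dv=sA$, and $A\le R(d)/c_0$ because $|x_n-\eta|\le1$. Let $\varepsilon>0$ be a constant to be chosen. We divide the intervals in (9) into three classes.

First, suppose that $s>N^{-1/3}$. Applying (16) under $E_J$ gives $\Phi(\pi_J)\le CA_J$. These intervals contribute at most $CA\int_{N^{-1/3}}^\infty s^{-2}ds=CN^{1/3}A$.

Second, suppose that $s\le N^{-1/3}$ and $A_J>\varepsilon\log N$. By (10), $\Phi(\pi_J)\le\varphi(s\sqrt N)A_J/(\varepsilon\log N)$. By the integral in (11), these intervals contribute at most $C\sqrt NA/(\varepsilon\log N)$.

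Third, suppose that $s\le N^{-1/3}$ and $A_J\le\varepsilon\log N$. Let $m=\lfloor N^{2/3}\rfloor$. Let $P_\theta$ be the distribution of the data in $\mathcal F_m$ given $\theta$, and let $\bar P$ be its average over $\Pi_0(\cdot\mid\eta\in J)$. If the MTDs $\eta,\eta'$ of $\theta,\theta'$ both lie in $J$, then
$$
|F_\theta(x)-F_{\theta'}(x)|\le B|x-\eta|+B|x-\eta'|\le B(2|x-\eta|+s).
$$
Convexity, the chain rule, (12) and (13) now give, for every such $\theta'$,
$$
\mathrm{KL}(\bar P\,\|\,P_{\theta'})\le C\Big\{\sum_{n\le m}E_J(x_n-\eta)^2+ms^2\Big\}\le C_2(A_J+1)=:K,
$$
where $C_2$ does not depend on $\varepsilon$.

By data processing, $K\ge\bar P(\mathcal E)\log\{1/P_{\theta'}(\mathcal E)\}-\log2$ for every event $\mathcal E$. Thus $\bar P(\mathcal E)\ge1/2$ implies $P_{\theta'}(\mathcal E)\ge e^{-2K}/4$. For $n\le m$, let $z$ be a $\bar P$-median of $x_n^J$. Take $\mathcal E=\{x_n^J\le z\}$ if $\eta'\ge z$, and $\mathcal E=\{x_n^J\ge z\}$ otherwise. In either case,
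$$
E_{\theta'}(\eta'-x_n^J)^2\ge(\eta'-z)^2e^{-2K}/4.
$$
Averaging over $\theta'$ and summing over $n\le m$ yields $Q_J\ge me^{-2K}\operatorname{Var}_J(\eta)/12$. With $\varepsilon=1/(24C_2)$, a constant $Z$ in (7) therefore gives
$$
\Phi(\pi_J)\le N\operatorname{Var}_J(\eta)\le CN^{1/3}N^{1/12}Q_J.
$$
By (17), these intervals contribute at most $CN^{5/12}R(d)$.

Adding the three contributions gives $\Psi(\pi)\le C(\sqrt N/\log N)R(d)$. ∎

*Proof of Theorem 2.* Take any joint distribution of $(\eta,Z)$ with $\eta\sim\pi$ and $Z\in[0,1]$. Construct $Z$ to be conditionally independent of $\theta$ and the entire trial, given $\eta$. Define
$$
G_n=E\{F_\theta(x_n)-p\mid\mathcal F_{n-1},Z\},\qquad\sigma_n^2=\operatorname{Var}(G_n\mid\mathcal F_{n-1}),\qquad D_n^2=E\{(\eta-Z)^2\mid\mathcal F_{n-1}\}.
$$
Since $P(y_n=1\mid\mathcal F_{n-1},Z)=p+G_n$, (13) gives $I(Z;y_n\mid\mathcal F_{n-1})\ge2E\sigma_n^2$. By the chain rule and data processing,
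$$
\sum_nw_nE\sigma_n^2\le\tfrac12I(\eta;Z),\qquad\text{while}\qquad\sum_nw_nED_n^2=N\,E(\eta-Z)^2. \tag{18}
$$

(i) Condition on $\mathcal F_{n-1}$. Put $u=x_n-\eta$, $r^2=Eu^2$ and $\tilde F=F_\theta(x_n)-p$. Then $u\tilde F\ge bu^2$, $|\tilde F|\le B|u|$ and $|Eu|=\sqrt{e_n}$. By the Cauchy–Schwarz inequality,
$$
(r+D_n)\sigma_n\ge\operatorname{Cov}(x_n-Z,G_n)=\operatorname{Cov}(u,\tilde F)+\operatorname{Cov}(\eta-Z,\tilde F)\ge r\big(br-B\sqrt{e_n}-BD_n\big).
$$
The right side is at least $(r+D_n)\{br-B\sqrt{e_n}-(b+B)D_n\}$. Hence
$$
r\le\sigma_n/b+(1+\kappa)D_n+\kappa\sqrt{e_n},
$$
which also holds trivially if $r+D_n=0$. Minkowski's inequality and (18) give
$$
\sqrt{R(d)}\le b^{-1}\sqrt{I(\eta;Z)/2}+(1+\kappa)\sqrt{N\,E(\eta-Z)^2}+\kappa\sqrt{S(d)}.
$$
Taking the infimum over $Z$ proves the first claim. For the second, let $d$ be CRM. Use the joint distribution in (16) generated by an arbitrary competing design, and take the infimum over that design.

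(ii) Let $g(u)=\min(bu,Bu)$, which is $B$-Lipschitz. By (1), $g(x-\eta)\le F_\theta(x)-p\le-g(\eta-x)$. Define
$$
\Gamma_n(\eta,\eta')=\{g(x_n-\eta)+g(\eta'-x_n)\}^+.
$$
Since $g(u)\le bu$, we have $\Gamma_n=0$ unless $\eta<\eta'$. We bound an integral of $\Gamma_n^2$ from above by $\Psi$, and from below by the loss.

Put $\zeta_n=|\eta-Z|+E(|\eta-Z|\mid\mathcal F_{n-1},Z)$, so that $E(\zeta_n^2\mid\mathcal F_{n-1})\le4D_n^2$. The Lipschitz property gives
$$
G_n\ge g(x_n-Z)-BE(|\eta-Z|\mid\mathcal F_{n-1},Z)\ge g(x_n-\eta)-B\zeta_n,
$$
and similarly $-G_n\ge g(\eta-x_n)-B\zeta_n$. Let $(\eta',G_n',\zeta_n')$ be an independent copy of $(\eta,G_n,\zeta_n)$ given $\mathcal F_{n-1}$. Then $\Gamma_n(\eta,\eta')\le(G_n-G_n')^++B\zeta_n+B\zeta_n'$, and so
$$
\iint\Gamma_n^2\,d\pi_{n-1}d\pi_{n-1}\le3\sigma_n^2+24B^2D_n^2.
$$
Using (18) and taking the infimum over $Z$,
$$
\sum_nw_nE\iint\Gamma_n^2\,d\pi_{n-1}d\pi_{n-1}\le C\Phi(\pi). \tag{19}
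$$

Inequality (19) holds for every prior and every design. It therefore applies under $E_J$, where the posterior of $\eta$ is $\pi_{n-1}(\cdot\mid J)$. Let $X_{n,J}$ be the double integral of $\Gamma_n^2$ under this conditioned posterior. Then
$$
E\iint_{J\times J}\Gamma_n^2\,d\pi_{n-1}d\pi_{n-1}=E\{\pi_{n-1}(J)^2X_{n,J}\}\le E\{\pi_{n-1}(J)X_{n,J}\}=\pi(J)E_JX_{n,J}.
$$
Sum with weights $w_n$, apply (19) under $E_J$, and integrate over $J$ using (14). With the convention that the integrand is 0 when $\eta'\le\eta$, this gives
$$
\sum_nw_nE\iint\frac{\Gamma_n(\eta,\eta')^2}{\eta'-\eta}\,d\pi_{n-1}(\eta)\,d\pi_{n-1}(\eta')\le C\Psi(\pi). \tag{20}
$$

For the bound from below, condition on $\mathcal F_{n-1}$. Write $x=x_n$, $f=f_{\Pi_{n-1}}$ and $t=2e_n/c_0$. We claim that
$$
P(\eta\ge x-t)\ge q,\qquad P(\eta\le x+t)\ge q. \tag{21}
$$
Suppose that $P(\eta\ge x-t')<q$ for some $t'>t$. Then $x-t'>0$. By (4), $f'\ge(1-q)c_0-qc_1=c_0/2$ almost everywhere on $[x-t',x]$. Hence $e_n\ge f(x)-f(x-t')\ge c_0t'/2>e_n$, a contradiction. Letting $t'\downarrow t$ proves the first inequality in (21), and the second is symmetric.

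Put $Y=(x-\eta)^++(\eta'-x)^+$, so that $Y\ge\eta'-\eta$. On $\mathcal E=\{\eta\le x+t,\ \eta'\ge x-t\}$ we have $\Gamma_n\ge(bY-2Bt)^+$. The integrand in (20) is therefore at least $b^2Y-4bBt$ on $\mathcal E$. Indeed, this bound is nonpositive if $bY\le2Bt$, and otherwise the integrand is at least $(bY-2Bt)^2/Y$.

By independence and (21), $E(Y1_{\mathcal E})\ge qE|x-\eta|$. The double integral in (20) is thus at least
$$
b^2q\,E(|x_n-\eta|\mid\mathcal F_{n-1})-8bBe_n/c_0.
$$
Since $h(\theta,x)\le c_1|x-\eta|$, (20) proves (ii). ∎

The three examples in Theorem 3 rest on one lemma. Write the prior as $(1-\varepsilon)\mu_0+\varepsilon\mu_1$ with $0<\varepsilon<1$, and let $O_n$ be the posterior odds of $\mu_1$ against $\mu_0$.

**Lemma 2.** *There is a constant $c_*\in(0,1/8]$ with the following property. Let $0<\Delta\le c_*/\sqrt N$. Suppose that $\mu_0$ is concentrated on $\{|\eta-1/2|\le\Delta/4\}$, and that the design $d$ has $|x_{n+1}-1/2|\le\Delta/4$ whenever $O_n\le4O_0$. Then*
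$$R(d)\ge cN\Delta\;\Pi_0\{\Delta/2\le\eta-1/2\le2\Delta\}.$$

*Proof.* Let $P_\theta$ be the distribution of the trial given $\theta$, and let $P_0=\int P_{\theta'}\,d\mu_0(\theta')$. Put $m=\lfloor N\rfloor$, and let $\tau$ be the smaller of $m$ and the first $n$ with $O_n>4O_0$. Under $P_0$, the ratio $O_n/O_0$ is a nonnegative martingale with mean 1. The maximal inequality gives $P_0(\tau=m)\ge3/4$.

Fix $\theta$ with $\Delta/2\le\eta-1/2\le2\Delta$. The doses $x_1,\dots,x_\tau$ are within $\Delta/4$ of $1/2$. At these doses, $|F_\theta-F_{\theta'}|\le3B\Delta$ for $\mu_0$-almost every $\theta'$. By the chain rule, convexity and (13), the restrictions to $\mathcal F_\tau$ satisfy
$$
\mathrm{KL}(P_\theta\,\|\,P_0)\le9B^2N\Delta^2/\{a(1-a)\}\le1/8
$$
when $c_*$ is small enough. Pinsker's inequality then gives $P_\theta(\tau=m)\ge1/2$. On this event, each of the first $m$ patients has loss at least $c_0\Delta/4$. The result follows from (12). ∎

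*Proof of Theorem 3.* Put $\beta_0=(\beta_-+\beta_+)/2$ and $\beta_*=(\beta_+-\beta_-)/4$, and write
$$
\theta(t,u)=(1/2+t,\ \beta_0+u\beta_*),\qquad0\le t\le1/4,\quad0\le u\le1.
$$
We use three facts.

First, $\operatorname{logit}F_\theta(0)=\operatorname{logit}p-\beta\eta$, so
$$
F_{\theta(t,u)}(0)-F_{\theta(t',u')}(0)\ge c(u'-u)\quad\text{if }t'\ge t\text{ and }u'\ge u. \tag{22}
$$

Second, the logarithm of a response probability is 1-Lipschitz in the logit. The likelihood ratio of one observation, at any dose, between $(\eta,\beta)$ and $(\eta',\beta')$ is therefore at most
$$
\exp(|\beta-\beta'|+\beta_+|\eta-\eta'|). \tag{23}
$$

Third, if $\Pi\{|\eta-1/2|\le r\}\ge1-q$, then for all $x$,
$$
f_\Pi(x)-f_\Pi(1/2)\ge(c_0/2)|x-1/2|-2c_1r. \tag{24}
$$
This holds because $h(\theta,x)-h(\theta,1/2)$ is at least $c_0|x-1/2|-2c_1r$ when $|\eta-1/2|\le r$, and is always at least $-c_1|x-1/2|$.

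(i) Let $\Delta=c_*/\sqrt N$. Let $\mu_0$ and $\mu_1$ be concentrated within distance $r\le\Delta/4$ of $\theta(0,0)$ and $\theta(\Delta,1/k)$, respectively. Take $r=0$ for the two-point prior. For the second assertion, take smooth densities with $r>0$ sufficiently small.

Since $\Delta\le1/k$, (23) shows that up to $k-1$ observations multiply the odds by at most a constant $K_0\ge1$, which does not depend on $k$ or $N$. Choose $O_0=q/(4K_0)$.

Suppose that $O_n\le4O_0$. Every posterior reachable from $\Pi=\Pi_n$ in at most $k-1$ steps then has odds at most $q$, and so satisfies (24). Taking iterated expectations, every plan has
$$
E_\Pi h(\theta,z_1)\ge f_\Pi(1/2)+(c_0/2)|z_1-1/2|-2c_1r,\qquad E_\Pi h(\theta,z_j)\ge f_\Pi(1/2)-2c_1r\quad(2\le j\le k).
$$
Compare this with the plan that always gives dose $1/2$. A minimizer of (6) must satisfy
$$
|z_1-1/2|\le4c_1r(1+\lambda_2+\dots+\lambda_k)/c_0.
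$$
The right side is 0 when $r=0$. It is at most $\Delta/4$ when the total weight is at most $\Lambda$ and $r$ is small. Lemma 2 gives $R(d)\ge c\sqrt N$.

To bound $V$, note from (22) that the values of $F_\theta(0)$ under $\mu_0$ and under $\mu_1$ are separated by a gap of at least $c/k$ when $r$ is small. Give dose 0 to the first $m=\lceil Ck^2\log N\rceil$ patients. By Hoeffding's inequality, their DLT frequency identifies the component with error probability at most $1/N$. Give all later patients dose $1/2$ or $1/2+\Delta$ accordingly. If $r\le1/N$, the risk is at most $c_1(m+2)$.

(ii) Let $\mu_0$ and $\mu_1$ be point masses at $\theta(0,0)$ and $\theta(\Delta,1)$, with $O_0=q/4$. Take
$$
\Delta=c'M/N,\qquad c'=\min\{c_*,\ ac_0/(4Bc_1)\}.
$$
Then $\Delta\le c_*/\sqrt N$ and $\Lambda\Delta\le c'$.

Suppose that $O_n\le4O_0$. Let $H(x)$ be the minimum of $\sum_{j\ge2}\lambda_jE_{\Pi_n}h(\theta,z_j)$ over plans with $z_1=x$. A constant plan shows that $H(1/2)\le c_1\Lambda\Delta$. For each $\theta$, the probability of either response at dose $x$ is at least $1-B|x-1/2|/a$ times its probability at dose $1/2$. All losses are nonnegative, so
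$$
H(x)\ge(1-B|x-1/2|/a)H(1/2)\ge H(1/2)-(c_0/4)|x-1/2|.
$$
Together with (24) for $r=0$, this shows that $1/2$ is the only minimizer of $f_{\Pi_n}(x)+H(x)$. Lemma 2 gives $R(d)\ge cM$.

To bound $V$, proceed as in (i) with $m=\lceil C\log(2M)\rceil$, so that the error probability is at most $1/M$. An error costs at most $c_1\Delta$ per patient. Hence $V\le c_1(m+N\Delta/M)\le C\log(2M)$.

(iii) Let $\mu_0$ be the point mass at $\theta_\infty=\theta(0,0)$. Let $\mu_1$ give mass $1/\{j(j+1)\}$ to $\theta_j=\theta(2^{-j-1},1/j)$ for $j\ge1$. Choose $O_0=qa^{k-1}/4$. This prior does not depend on $\delta$.

One observation multiplies the odds by at most $1/a$. The argument of (i) with $r=0$ therefore shows that $x_{n+1}=1/2$ whenever $O_n\le4O_0$. With $\Delta=c_*/\sqrt N$, there is a $j\le C\log N$ such that $\Delta/2\le2^{-j-1}\le\Delta$. Lemma 2 gives $R(d)\ge c(k)\sqrt N/(\log N)^2$.

To bound $V$, put $j_0=\lceil\log_2N\rceil+1$. By (22), $F_{\theta_j}(0)$ is increasing in $j\le\infty$, and its first $j_0$ values are at least $c/j_0^2$ apart. Give dose 0 to the first $m=\lceil Cj_0^4\log N\rceil$ patients. Select the index $\hat\jmath\le j_0$ for which $F_{\theta_{\hat\jmath}}(0)$ is nearest to their DLT frequency, and treat all later patients at the MTD of $\theta_{\hat\jmath}$.

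If $\theta=\theta_j$, Hoeffding's inequality gives $\hat\jmath=\min(j,j_0)$ with probability at least $1-1/N$. On that event the dosing error is at most $2^{-j_0-1}\le1/N$. Hence $V\le c_1(m+2)\le C(\log N)^5$. ∎
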